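# A Least Squares Approach to the Efficiency Bound with One-sided Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the evaluation of decision rules when outcomes are recorded only for approved individuals and approval may depend on the outcome itself. Chu et al. (2024) obtained the efficient influence function and the semiparametric efficiency bound for the value of a rule by decomposing the observed-data Hilbert space into three parts and solving for a component in each. In this paper, we give a short, self-contained proof of their theorem. Given the covariates and the potential outcome, the data take only two values, so every statistic has two coordinates. For an influence function, the first coordinate is forced. Efficiency in the second is a weighted least squares problem with finitely many linear constraints. The proof computes no observed-data score and invokes no efficiency theorem for missing data or moment restrictions. It also corrects a misprint in the stated formula.

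## 1 Introduction

A lender learns the return on a loan only by granting it, and an employer learns how a candidate performs only by hiring. Records of such decisions carry one-sided feedback. If past decision makers used information that was not recorded, the approved individuals need not represent the rejected ones, even after adjustment for covariates. Two questions follow: (1) whether the value of a new decision rule can be recovered from these records; and (2) how precisely it can be estimated.

Shadow variables (SVs) answer the first question (Wang et al., 2014; Miao et al., 2015). An SV is informative about the outcome, but says nothing further about the action once the outcome and the other covariates are known. Chu et al. (2024; see also Chu et al., 2025) used SVs to identify the value function. Their main result, Theorem 3.4, answers the second question by giving the efficient influence function (EIF) under a parametric model for action assignment.

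Existing proofs of this result are indirect. Chu et al. (2024) parametrize the model by the outcome distribution among the approved. They find two nuisance tangent spaces and their orthogonal complement, and then solve conditional expectation equations for the components of the EIF. Morikawa & Kim (2021), following Rotnitzky & Robins (1997), obtain an equivalent formula for nonignorable nonresponse from the general projection theory for missing data. Ai et al. (2020) deduce the bound from a general theorem on sequential moment restrictions. Appendix A compares these arguments with ours and credits the ideas we borrow.

The formula is therefore known, and our contribution lies in its proof. **First**, we describe all influence functions at once, using only the mean and variance of a Bernoulli variable. **Second**, we find the best of them by the Pythagorean theorem. These two steps, given in Appendices B and C.3, are the whole argument. They allow any outcome type and any decision rule, and the approval probability need not be bounded away from zero or one. **Third**, we show that the constraint in the least squares problem also explains why the associated estimator is efficient.

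## 2 Preliminaries

Let $A\in\{0,1\}$ indicate approval and let $\mathbf X$ be the covariates. Throughout, $Y$ stands for the potential outcome $Y(1)$, whether or not it is seen. Write $L=(\mathbf X,Y)$ and let $Q$ be its law. The sample consists of independent copies of $\mathbf O=(\mathbf X,A,AY)$. Fix a decision rule $\pi=\pi(\mathbf X)\in[0,1]$. Its value is
$$V=V_1(\pi)=\mathbb E(\pi Y).$$

Let $\varphi=\mathbb P(A=1\mid L)$, with $0<\varphi<1$, and let $w(\mathbf X)=\mathbb P(A=1\mid\mathbf X)$. For any conditionally integrable function $k$ of $L$,
$$\mathbb E(k\mid\mathbf X)=\mathbb E(Ak/\varphi\mid \mathbf X)=w(\mathbf X)\,\mathbb E(k/\varphi\mid\mathbf X,A=1).\tag{1}$$
Define the residual $\rho=1-A/\varphi$ and the odds of rejection $\omega=(1-\varphi)/\varphi$. Then
$$\mathbb E(\rho\mid L)=0,\qquad \mathbb E(\rho^2\mid L)=\omega.\tag{2}$$
For functions of $L$, we use the weighted inner product $\langle k,k'\rangle=\mathbb E(\omega kk')$, its norm $\|k\|$, and the weighted conditional mean
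$$\bar k=\frac{\mathbb E(\omega k\mid\mathbf X)}{\mathbb E(\omega\mid\mathbf X)}=\frac{\mathbb E\left\{\frac{1-\varphi}{\varphi^2}k\mid\mathbf X,A=1\right\}}{\mathbb E\left\{\frac{1-\varphi}{\varphi^2}\mid\mathbf X,A=1\right\}}.\tag{3}$$
The second form follows from (1). These operations act on vectors coordinatewise.

## 3 Identification, EIF, and Efficiency Bound

In this section, we state the results, keeping the theorem numbers of Chu et al. (2024). Split the covariates as $\mathbf X=(\mathbf U,\mathbf Z)$, where $\mathbf Z$ is the SV.

**Assumption 3.1** *(i) $\mathbf Z\perp\!\!\!\perp A\mid \mathbf U,Y$ and $\mathbf Z\not\perp\!\!\!\perp Y\mid\mathbf U$. (ii) If $\mathbb E\{k(\mathbf U,Y)\mid\mathbf X,A=1\}=0$, then $k(\mathbf U,Y)=0$ almost surely.*

**Theorem 3.2** *Under Assumption 3.1, the law of $\mathbf O$ determines $\varphi$, $Q$, and $V$.*

For the efficiency theory, $\varphi=\varphi(\mathbf U,Y;\eta)$ is known up to a parameter $\eta$ in an open subset of $\mathbb R^q$, and $Q$ is unrestricted. This is the model of Chu et al. (2024) in different coordinates, since the outcome densities are related by $f(y\mid\mathbf x)\propto f(y\mid\mathbf x,A=1)/\varphi$. As in their proof, the dependence and completeness conditions in Assumption 3.1 concern the true law and do not constrain submodels.

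Let $\dot\varphi=\partial\varphi/\partial\eta$ and put
$$\kappa=-\frac{\dot\varphi}{1-\varphi},\qquad\text{so that}\qquad \rho\kappa=\frac{(A-\varphi)\dot\varphi}{\varphi(1-\varphi)},\qquad \omega\kappa=-\frac{\dot\varphi}{\varphi}.$$
Thus $\rho\kappa$ is the Bernoulli score for $\eta$. We make explicit the regularity conditions that the original statement leaves unstated.

* **(R1)** The assignment model is regular: with $Q$ fixed, the law of $(L,A)$ is differentiable in quadratic mean at the true $\eta$, with score $\rho\kappa$. In particular, the coordinates of $\kappa$ have finite norm.
* **(R2)** The quantities in the statement exist: $\mathbb E\{\omega(1+|Y|)\mid\mathbf X\}<\infty$ almost surely, $\pi(AY/\varphi+\rho\bar Y)$ is square integrable, and $I=\operatorname{Var}(\rho\bar\kappa)=\mathbb E(\omega\bar\kappa\bar\kappa^T)$ is invertible.

**Theorem 3.3** *Under Assumption 3.1, (R1), and (R2), the parameter $\eta$ has efficient score*
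$$S_{\eta,\mathrm{eff}}=\rho\bar\kappa=\frac{\varphi-A}{\varphi}\cdot\frac{\mathbb E\left\{\frac{\dot\varphi}{\varphi^2}\mid\mathbf X,A=1\right\}}{\mathbb E\left\{\frac{\varphi-1}{\varphi^2}\mid\mathbf X,A=1\right\}}.$$

**Theorem 3.4** *Under the same conditions, $V_1(\pi)$ has EIF*
$$\phi_{\mathrm{eff}}=\pi\left\{\frac A\varphi Y+\left(1-\frac A\varphi\right)\bar Y\right\}-V+\boldsymbol D S_{\eta,\mathrm{eff}},\tag{4}$$
*where $\bar Y$ is given by (3) and*
$$\boldsymbol D=d^TI^{-1},\qquad d=\mathbb E\left\{\pi(\bar Y-Y)\frac{\dot\varphi}{\varphi}\right\}.\tag{5}$$
*The supremum of the Cramér–Rao bounds over regular submodels is*
$$\Upsilon(\pi)=\mathbb E(\phi_{\mathrm{eff}}^2)=\operatorname{Var}(\pi Y)+\mathbb E\{\omega\pi^2(Y-\bar Y)^2\}+d^TI^{-1}d.\tag{6}$$

The three terms in (6) are the variance with full feedback, the cost of losing the rejected outcomes, and the cost of not knowing $\eta$.

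**Remark 3.5** By (1), the term subtracted in $d$ is
$$\mathbb E(\pi Y\dot\varphi/\varphi)=\mathbb E\big[\pi\, w(\mathbf X)\,\mathbb E\{\dot\varphi Y/\varphi^2\mid\mathbf X,A=1\}\big].$$
The statement in the manuscript of Chu et al. (2024) omits the factor $w(\mathbf X)$. This is a misprint: the first display in step (III) of their Appendix C.4 and their expansion (20) both agree with (5). Appendix C.5 shows that the factor is necessary.

## 4 Efficient Decision Evaluation

We now turn to attainment of the bound, which is not needed for Theorem 3.4. Let $\widehat m(\mathbf X)$ and $\widehat c(\mathbf X)$ estimate $\bar Y$ and $\bar\kappa$. Write $\mathbb P_n$ for the sample mean and $\mathbb P$ for the population mean with all estimates held fixed. With $\widehat\rho=1-A/\varphi(\widehat\eta)$, the estimators of Chu et al. (2024), for both binary and continuous outcomes, satisfy
$$\mathbb P_n(\widehat\rho\,\widehat c)=0,\qquad \widehat V_{\mathrm{eff}}=\mathbb P_n\big[\pi\{Y+\widehat\rho(\widehat m-Y)\}\big].\tag{7}$$
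For the analysis, define
$$e^*=\pi(\bar Y-Y)+\boldsymbol D\bar\kappa,\qquad \widehat e=\pi(\widehat m-Y)+\boldsymbol D\widehat c,$$
$$\widehat\phi=\pi Y-V+\widehat\rho\,\widehat e,\qquad \delta(\eta')=\{1-\varphi/\varphi(\eta')\}/\omega.$$
The function $\delta$ vanishes at $\eta$, where its pointwise derivative is $-\kappa$.

**Assumption 4.1** *(i) $\widehat\eta-\eta=O_p(n^{-1/2})$, and $\|\delta(\eta')+\kappa^T(\eta'-\eta)\|=o(|\eta'-\eta|)$ as $\eta'\to\eta$. (ii) $\|\widehat e\|=O_p(1)$, and $\widehat\phi$ lies in a fixed Glivenko–Cantelli class with probability tending to one. (iii) This class is Donsker, $\|\widehat e-e^*\|=o_p(1)$, and $\mathbb P(\widehat\phi-\phi_{\mathrm{eff}})^2=o_p(1)$.*

Chu et al. (2024) list pointwise boundedness and convergence conditions, and their proof also appeals to root-$n$ consistency, Taylor expansion, and empirical process theory. Assumption 4.1 is our precise version of those requirements. We do not claim that the pointwise conditions alone suffice.

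**Theorem 4.2** *Under the conditions of Theorem 3.4 and Assumption 4.1 (i)–(ii), $\widehat V_{\mathrm{eff}}\to V$ in probability. If (iii) also holds, then $\widehat V_{\mathrm{eff}}-V=\mathbb P_n\phi_{\mathrm{eff}}+o_p(n^{-1/2})$, so $\sqrt n(\widehat V_{\mathrm{eff}}-V)\xrightarrow{d}\mathcal N(0,\Upsilon(\pi))$.*

## References

Chunrong Ai and Xiaohong Chen. The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions. *Journal of Econometrics*, 170(2):442–457, 2012.

Chunrong Ai, Oliver Linton, and Zheng Zhang. A simple and efficient estimation method for models with nonignorable missing data. *Statistica Sinica*, 30, 2020. arXiv:1801.04202.

Peter J Bickel, Chris AJ Klaassen, Ya'acov Ritov, and Jon A Wellner. *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press, 1993.

Bryan W Brown and Whitney K Newey. Efficient semiparametric estimation of expectations. *Econometrica*, 66(2):453–464, 1998.

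Gary Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, 34(3):305–334, 1987.

Victor Chernozhukov, Denis Chetverikov, Mert Demirer, Esther Duflo, Christian Hansen, Whitney Newey, and James Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1):C1–C68, 2018.

Jianing Chu et al. A shadow variable approach to causal decision making with one-sided feedback. In *NeurIPS Workshop on Causal Representation Learning*, 2024. Theorem and equation numbers refer to the anonymous manuscript.

Jianing Chu, Shu Yang, Wenbin Lu, and Pulak Ghosh. Efficient causal decision making with one-sided feedback. In *International Conference on Learning Representations*, 2025.

Wang Miao, Lan Liu, Eric Tchetgen Tchetgen, and Zhi Geng. Identification, doubly robust estimation, and semiparametric efficiency theory of nonignorable missing data with a shadow variable. *arXiv preprint arXiv:1509.02556*, 2015.

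Kosuke Morikawa and Jae Kwang Kim. Semiparametric optimal estimation with nonignorable nonresponse data. *The Annals of Statistics*, 49(5):2991–3014, 2021. Numbering refers to arXiv:1612.09207.

James M Robins, Andrea Rotnitzky, and Lue Ping Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89(427):846–866, 1994.

Andrea Rotnitzky and James M Robins. Analysis of semi-parametric regression models with non-ignorable non-response. *Statistics in Medicine*, 16:81–102, 1997.

Naoya Sueishi. A simple derivation of the efficiency bound for conditional moment restriction models. *Economics Letters*, 138:57–59, 2016.

Anastasios A Tsiatis. *Semiparametric Theory and Missing Data*. Springer, 2006.

Aad W van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

Sheng Wang, Jun Shao, and Jae Kwang Kim. An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statistica Sinica*, 24:1097–1116, 2014.

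## A Related Work

**Nonignorable Missing Data** The closest earlier result is Lemma 4.1 of Morikawa & Kim (2021). Applied to the estimating function $\pi Y-V$, it gives Theorems 3.3 and 3.4 in another notation, and the weighted mean (3) is their operator $E^\star$. Their proof combines a general representation of the efficient score, a description of the full-data nuisance tangent space, and a projection formula. The proof of Chu et al. (2024) computes the observed-data scores, establishes a three-part orthogonal decomposition, projects the score for $\eta$, and solves for the three components of the EIF in turn. In our proof, Lemma B.1 and one orthogonality check replace these steps.

The augmented inverse probability weighted form of influence functions, and the strategy of optimizing over that class, go back to Robins et al. (1994) and Rotnitzky & Robins (1997). The characterization of the EIF by least variance is standard (Bickel et al., 1993; Tsiatis, 2006). What we add is the direct reduction to the constrained least squares problem (12) and its solution.

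**Conditional Moment Restrictions** The model implies $\mathbb E(\rho\mid\mathbf X)=0$ and $\mathbb E(\pi AY/\varphi-V)=0$. Ai et al. (2020) obtain the bound by applying Ai & Chen (2012) to these restrictions; see also Chamberlain (1987) and Brown & Newey (1998). That deduction is brief because the efficiency calculation is contained in the quoted theorem. Sueishi (2016) gives a short derivation of the bound for the parameter of a conditional moment restriction, here $\eta$, by constructing a least favorable submodel. Our argument covers $V$ as well and needs no such construction.

**Orthogonal Estimating Equations** The proof of Theorem 4.2 uses the familiar device of Neyman orthogonality (see Chernozhukov et al., 2018). Here the required orthogonality is the constraint in (12).

## B Derivations of the Variance and Covariance Identities

We first fix the definitions. A *regular submodel* is a path $(Q_t,\eta_t)$ through the truth at $t=0$ along which the usual differentiations are valid. Precisely, $\eta_t$ has a derivative $b$, the law $Q_t$ has a score $h(L)$, the law of $(L,A)$ is differentiable in quadratic mean with the score given by the product rule,
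$$\sigma=h+\rho\,b^T\kappa,$$
and the value has derivative $\mathbb E(\pi Yh)$.

We quote one general fact: if a family of laws is differentiable in quadratic mean with score $\sigma$, then so is the family of laws of a statistic $\mathbf O$, with score $s=\mathbb E(\sigma\mid\mathbf O)$ (van der Vaart, 1998, Section 25.5). We never need to compute $s$, because $\mathbb E(Fs)=\mathbb E(F\sigma)$ for every square-integrable $F(\mathbf O)$.

An *influence function* for $V$ is a square-integrable $F(\mathbf O)$ with mean zero such that $\mathbb E(F\sigma)=\mathbb E(\pi Yh)$ for every regular submodel. The EIF is the influence function of least variance.

For every bounded $h$ with mean zero and every $b\in\mathbb R^q$, the path
$$dQ_t=(1+th)\,dQ,\qquad\eta_t=\eta+tb\tag{8}$$
is regular. Indeed, its root density is the one in (R1) multiplied by $\sqrt{1+th}=1+th/2+O(t^2)$, where the remainder is uniform, and its value is $V+t\,\mathbb E(\pi Yh)$.

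**Lemma B.1** *The functions of $\mathbf O$ are exactly the functions*
$$F=v+\rho(g-v),\qquad v=v(L),\quad g=g(\mathbf X),$$
*and $F$ determines $v$ and $g$. Moreover,*
$$\mathbb E(F^2)=\mathbb E(v^2)+\|g-v\|^2.\tag{9}$$
*If this is finite, then for every regular submodel,*
$$\mathbb E(F\sigma)=\mathbb E(vh)+b^T\langle g-v,\kappa\rangle.\tag{10}$$

*Proof.* Given $F$, let $v=\mathbb E(F\mid L)$, and let $g(\mathbf X)$ be the value of $F$ when $A=0$. Conditionally on $L$, both $F-v$ and $\rho$ are centered functions of the binary variable $A$, so they are proportional. Setting $A=0$, where $\rho=1$, shows that the factor is $g-v$. Conversely, $v+\rho(g-v)=g+A(v-g)/\varphi$ is a function of $\mathbf O$ with conditional mean $v$ and value $g$ at $A=0$. For (9) and (10), expand the products and apply (2) conditionally on $L$. □

We also record that $k\mapsto\bar k$ is weighted least squares regression on $\mathbf X$. If $k(L)$ and $r(\mathbf X)$ have finite norm, then
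$$\|\bar k\|\le\|k\|,\qquad\langle k,r\rangle=\langle\bar k,r\rangle.\tag{11}$$
The inequality follows from the conditional Cauchy–Schwarz inequality, and the equality from conditioning on $\mathbf X$.

## C Technical Proofs

### C.1 Proof of Theorem 3.2

*Proof.* This is the usual completeness argument. Suppose that $\varphi(\mathbf U,Y)$ and $\tilde\varphi(\mathbf U,Y)$ are both compatible with the law of $\mathbf O$. Taking $k=1$ in (1) gives
$$\mathbb E(1/\varphi\mid\mathbf X,A=1)=1/w(\mathbf X)=\mathbb E(1/\tilde\varphi\mid\mathbf X,A=1).$$
Assumption 3.1 (ii) yields $\varphi=\tilde\varphi$ almost surely. The identity $\mathbb E\{k(L)\}=\mathbb E\{Ak(L)/\varphi\}$ then determines $Q$ and $V$. □

### C.2 Proof of Theorem 3.3

*Proof.* The efficient score is the projection of the score for $\eta$ onto the mean-zero functions orthogonal to all scores with $b=0$. By (10) and (8), these are the functions with $v=0$, that is, $F=\rho g(\mathbf X)$ with $\|g\|<\infty$. The coordinates of $\rho\bar\kappa$ have this form, and by (11),
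$$\mathbb E(\rho g\cdot\rho\kappa)=\langle g,\kappa\rangle=\langle g,\bar\kappa\rangle=\mathbb E(\rho g\cdot\rho\bar\kappa).$$
Hence the projection is $\rho\bar\kappa$. Equation (3) gives the displayed ratio. □

### C.3 Proof of Theorem 3.4

*Proof.* **(I) All influence functions.** Write an influence function $F$ as in Lemma B.1 and apply (10) to the paths (8). Taking $b=0$ gives $\mathbb E\{(v-\pi Y)h\}=0$ for every bounded $h$ with mean zero. So $v-\pi Y$ is constant, and $\mathbb E(F)=0$ forces $v=\pi Y-V$. Taking $h=0$ gives $\langle g-v,\kappa\rangle=0$. Conversely, by (10), these two conditions imply $\mathbb E(F\sigma)=\mathbb E(\pi Yh)$ for every regular submodel.

Put $e=g-v$. The influence functions are thus exactly the functions $F=\pi Y-V+\rho e$ with
$$e+\pi Y\ \text{a function of }\mathbf X,\qquad\|e\|<\infty,\qquad\langle e,\kappa\rangle=0.\tag{12}$$
By (9), $\operatorname{Var}(F)=\operatorname{Var}(\pi Y)+\|e\|^2$. It remains to minimize $\|e\|$ subject to (12).

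**(II) Least squares.** Let $e^*=\pi(\bar Y-Y)+\boldsymbol D\bar\kappa$. By (R2) and (9), both $\mathbb E\{(\pi Y)^2\}$ and $\|\pi(\bar Y-Y)\|$ are finite. Hence $d$ and $\|e^*\|$ are finite, by (R1) and (11). Since $\omega\kappa=-\dot\varphi/\varphi$, equations (5) and (11) give
$$\langle e^*,\kappa\rangle=-d+I\boldsymbol D^T=0,$$
so $e^*$ satisfies (12). Any other solution is $e^*+r$, where $r=r(\mathbf X)$ has finite norm and $\langle\kappa,r\rangle=0$. Since $\overline{e^*}=\boldsymbol D\bar\kappa$, two uses of (11) give
$$\langle e^*,r\rangle=\boldsymbol D\langle\bar\kappa,r\rangle=\boldsymbol D\langle\kappa,r\rangle=0.$$
Therefore $\|e^*+r\|^2=\|e^*\|^2+\|r\|^2$, and $e^*$ is the unique minimizer. The EIF is $\pi Y-V+\rho e^*$, which is (4). The two summands of $e^*$ are orthogonal by (11), which gives the variance in (6).

**(III) The bound.** For completeness, we include the standard link between least variance and the Cramér–Rao bounds. A regular submodel with observed score $s\ne0$ has bound $\{\mathbb E(\phi_{\mathrm{eff}}s)\}^2/\mathbb E(s^2)\le\mathbb E(\phi_{\mathrm{eff}}^2)$. The observed scores of the paths (8) form a linear space. The projection of $\phi_{\mathrm{eff}}$ onto its closure is again an influence function, because (12) was derived from those paths alone. By minimality, this projection is $\phi_{\mathrm{eff}}$ itself. Letting $s\to\phi_{\mathrm{eff}}$ in mean square shows that the supremum of the bounds is $\mathbb E(\phi_{\mathrm{eff}}^2)$. □

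### C.4 Proof of Theorem 4.2

*Proof.* Add $\boldsymbol D\,\mathbb P_n(\widehat\rho\,\widehat c)=0$ to the estimator in (7). Since $\mathbb E\{1-A/\varphi(\eta')\mid L\}=\omega\,\delta(\eta')$, we obtain the exact identity
$$\widehat V_{\mathrm{eff}}-V=\mathbb P_n\widehat\phi=(\mathbb P_n-\mathbb P)\widehat\phi+\langle\delta(\widehat\eta),\widehat e\rangle.\tag{13}$$
By (i), $\|\delta(\widehat\eta)\|=O_p(n^{-1/2})$. Under (ii), both terms on the right of (13) are therefore $o_p(1)$.

If random functions lie in a Donsker class and converge in $L^2(\mathbb P)$, in probability, to a fixed function, then $\mathbb P_n-\mathbb P$ applied to the difference is $o_p(n^{-1/2})$ (van der Vaart, 1998, Lemma 19.24). Under (iii), the first term on the right of (13) is thus $\mathbb P_n\phi_{\mathrm{eff}}+o_p(n^{-1/2})$. By the Cauchy–Schwarz inequality, the second is
$$\langle\delta(\widehat\eta),e^*\rangle+o_p(n^{-1/2})=-(\widehat\eta-\eta)^T\langle\kappa,e^*\rangle+o_p(n^{-1/2}).$$
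This is $o_p(n^{-1/2})$ because $e^*$ satisfies (12). The central limit theorem gives the limiting distribution. □

### C.5 Proof of Remark 3.5

*Proof.* Take no $\mathbf U$, and let $Z,Y\in\{0,1\}$ be dependent, with all four joint probabilities positive. Let $\pi=1$ and $\varphi=\{1+\exp(-\eta_1-\eta_2Y)\}^{-1}$. The $2\times2$ matrix $\mathbb P(Z=z,Y=y,A=1)$ is nonsingular, so Assumption 3.1 holds. If $a^T\bar\kappa=0$, then (3) and completeness give $a^T\dot\varphi=0$, and hence $a=0$. Thus $I$ is invertible. The rest of (R1) and (R2) is immediate on a finite sample space.

Omitting $w(\mathbf X)$ replaces $d$ by $d-\Delta$, where
$$\Delta=\mathbb E\big[\{1-w(Z)\}\,\mathbb E\{\dot\varphi Y/\varphi^2\mid Z,A=1\}\big].$$
Both coordinates of $\Delta$ are positive, because $\dot\varphi=\varphi(1-\varphi)(1,Y)^T$. The resulting $e$ has $\langle e,\kappa\rangle=-\Delta\ne0$ and violates (12). So without the factor $w(\mathbf X)$, expression (4) is not an influence function in this example. □
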